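# How small a Bayes error can soft labels reveal? Instance-free estimation in the absence of a phase transition, with sharp rates for naive Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error of a binary problem can be estimated by averaging soft labels, with no model and no instances. When $d$ features each carry some evidence, however, the Bayes error is $e^{-\Theta(d)}$, and averaging needs exponentially many labels to find even its order of magnitude. We give an instance-free estimator that finds it within a constant factor from $\exp(O(\log^2 d))$ labels. Our main assumption is that the moment generating function of the log-odds has no zeros in a known complex neighborhood of $[0,1]$. We also assume that its logarithm has size and curvature of order $d$, and that both class priors are at least $1/d$. The estimator works from positive-confidence data alone, without the class prior, and tolerates independent sub-Gaussian noise of known law and scale $O(\sqrt d)$ on the log-odds. For such naive Bayes problems whose features have log-likelihood ratios of range at most $b$, we prove a matching lower bound. The sample complexity is $\exp((1+o(1))\log^2 d/\gamma)$, where $\gamma=2\log\coth(b/8)$ for ordinary soft labels and $\gamma=\log\coth(b/4)$ for positive-confidence data with an unknown prior. On the problems in the lower bound, $O(d^2)$ samples suffice if the instances are kept.

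## 1 Introduction

A reported error rate is easier to judge when we know the lowest error that the task allows. In classification this is the *Bayes error* $\beta$. Ishida et al. (2023) estimated it directly from $n$ *soft labels* $c_i=p(y=+1\mid x_i)$, by averaging $\min\{c_i,1-c_i\}$. Their estimator fits no model and never sees the instances $x_i$. They also gave a version that uses positive data only, provided that the class prior is known.

Their guarantee is an additive error of order $n^{-1/2}$, whatever the dimension. Very small errors, however, are compared by their ratios. A claimed error of $10^{-12}$ is impossible if $\beta=10^{-9}$, and leaves room for improvement if $\beta=10^{-15}$. High dimension produces such values, since evidence accumulates over features. When $\beta\ll 1/n$, a typical sample contains none of the ambiguous instances that are responsible for the Bayes error.

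Without assumptions, nothing can be done about this. Replacing a fraction $\delta$ of the instances by ones with soft label $1/2$ raises the Bayes error to at least $\delta/2$, and changes the law of the sample by at most $n\delta$ in total variation. Our question is whether soft labels can reach below $1/n$ when the evidence comes from many weakly dependent sources, none of which the estimator observes.

We show that they can, and we determine how far. The values $\log((1-c_i)/c_i)$ on easy instances reveal the first few cumulants of the log-odds. If the moment generating function has no zeros near $[0,1]$, these cumulants can be continued analytically to the point that governs the Bayes error. This zero-free condition is the Yang–Lee criterion for the absence of a phase transition. The continuation is a statistical counterpart of Barvinok's (2016) interpolation method.

Our results concern *regular* problems (Definition 2.1), which satisfy this zero-free condition, a growth and a nondegeneracy condition at scale $d$, and a mild bound on class imbalance. They have $\beta=e^{-\Theta(d)}$.

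- **Estimation.** Averaging needs $\beta^{-\Omega(1)}$ labels to come within a constant factor of $\beta$. Our estimator needs $\exp(O((\log\log(1/\beta))^2))$. This remains true with positive data only, with an unknown class prior, and with independent sub-Gaussian noise of known law and scale $O(\sqrt d)$.
- **Optimality.** For regular naive Bayes problems with bounded likelihood ratios, no instance-free estimator does better, even in the leading constant of the exponent.
- **The cost of weaker supervision.** The constants quantify what is lost by giving up the negative data and then the class prior. Giving up the instances turns a polynomial sample size into a superpolynomial one.
- **Calibration without overlap.** For the same naive Bayes problems, hard labels allow us to undo an unknown affine distortion of the log-odds whose slope lies in a known range, although the two classes are perfectly separated in the sample.

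App. A summarizes the rates, App. B discusses earlier work, and App. C contains all proofs.

## 2 Background

**Averaging soft labels.** Let $(x,y)$ be an instance and its label $y\in\{\pm1\}$. Write $\pi_\pm$ for the class priors and $\mathbb E_\pm$ for the class-conditional expectations. We assume that $c=p(y=+1\mid x)$ lies in $(0,1)$.

*Ordinary data* are $n$ independent copies of $c$ with $x\sim p(x)$. *Positive-confidence (Pconf) data* are $n$ independent copies with $x\sim p(x\mid y=+1)$ (Ishida et al., 2018). An estimator is *instance-free* if it does not observe the instances. The two estimators of Ishida et al. (2023) are the empirical versions of

$$
\beta=\mathbb E\min\{c,1-c\}=\pi_+\,\mathbb E_+\min\Big\{1,\frac{1-c}{c}\Big\}. \tag{1}
$$

**Log-odds.** Put
$$
\ell=\log\frac{1-c}{c},\qquad M(z)=\mathbb E_+e^{z\ell}.
$$
By Bayes' rule, the density of the negative class with respect to the positive class is $(\pi_+/\pi_-)e^\ell$. Therefore

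$$
M(1)=\frac{\pi_-}{\pi_+},\qquad \mathbb E_-e^{z\ell}=\frac{M(1+z)}{M(1)}. \tag{2}
$$

Thus positive data describe $M$ near $0$, and negative data describe it near $1$.

**Regular problems.** Fix $B\ge1$ and a simply connected domain $\Omega\subsetneq\mathbb C$ that contains $[0,1]$ and is symmetric about the real axis.

**Definition 2.1.** A problem is $(\Omega,B,d)$-*regular* if:

- **(R1)** for all $z\in\Omega$, $M(\operatorname{Re}z)<\infty$ and $0<|M(z)|\le e^{Bd(1+|z|)}$;
- **(R2)** the function $\Lambda=\log M$ satisfies $\Lambda''\ge d/B$ on $[0,1]$;
- **(R3)** $\min\{\pi_+,\pi_-\}\ge1/d$.

We take the analytic branch of $\Lambda$ on $\Omega$ with $\Lambda(0)=0$. All limits are as $d\to\infty$ with $\Omega$ and $B$ fixed. The positive constants $C$ and $\kappa$ depend only on fixed parameters and may change from line to line.

Call a problem *naive Bayes of range $b$* if $x$ has $d$ features that are independent within each class, and the log-likelihood ratio of each feature takes values in an interval of length $b$. Its zero-free domain will be the strip
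$$
\Omega_b=\{z:|\operatorname{Im}z|<\pi/b\}.
$$

**Proposition 2.2.** *Fix $b>0$ and $\delta\in(0,1)$, and assume (R3). Then (R1) holds, with $\Omega$ and $B$ independent of $d$, in each of the following cases.*

1. *The problem is naive Bayes of range $b$. Here $\Omega=\Omega_b$, and (R2) also holds if $\operatorname{Var}_+\ell\ge e^bd/B$.*
2. *Both classes are Markov chains of length $d$ on a finite alphabet, possibly inhomogeneous, with all initial and transition probabilities at least $\delta$.*
3. *The classes are Gaussians $\mathcal N(\mu_\pm,\Sigma_\pm)$ on $\mathbb R^d$, the eigenvalues of $\Sigma_+^{-1}\Sigma_-$ lie in $[\delta,1/\delta]$, and $\|\Sigma_+^{-1/2}(\mu_--\mu_+)\|^2\le d/\delta$.*

Regularity depends only on the law of the soft labels. The instances may therefore be any unknown injective transformation of these variables, such as the output of a normalizing flow.

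**The Chernoff point.** Let $s_*$ be the minimizer of $\Lambda$ on $[0,1]$, which we call the *Chernoff point*. The classical saddle-point approximation to $\beta$ (Bahadur and Rao, 1960) is

$$
S(\pi_+,\Lambda)=\frac{\pi_+\,e^{\Lambda(s_*)}}{s_*(1-s_*)\sqrt{2\pi\Lambda''(s_*)}}. \tag{3}
$$

We call a sequence of problems *non-lattice* if, for every fixed $r>0$,
$$
\sup_{r\le|\omega|\le d}\frac{|M(s_*+i\omega)|}{M(s_*)}=o(d^{-1/2}).
$$

**Lemma 2.3.** *For regular problems and large $d$, we have $s_*\in[\kappa,1-\kappa]$, $\beta=e^{-\Theta(d)}$, and $1/C\le\beta/S(\pi_+,\Lambda)\le C$. Along a non-lattice sequence, this ratio tends to $1$.*

We say that an estimator $\hat\beta$ *succeeds* along a sequence of regular problems if $\hat\beta/S(\pi_+,\Lambda)\to1$ in probability. By Lemma 2.3, it is then within a factor $C(\Omega,B)$ of $\beta$ with probability tending to one. In the non-lattice case, $\hat\beta/\beta\to1$ in probability.

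## 3 Estimation with ordinary data

We first record that averaging fails on every regular problem.

**Proposition 3.1.** *There is $\kappa>0$ such that, for regular problems and $n\le e^{\kappa d}$, both empirical versions of Eq. (1) are at most $e^{-\kappa d}\beta$ with probability tending to one.*

**Clean and noisy soft labels.** We treat the two cases together. Suppose that we observe $v_i=\ell_i+\xi_i$. The $\xi_i$ are i.i.d., independent of the instances and labels, and have a known moment generating function $N$ with

$$
N(t)\le e^{Bdt^2}\qquad(t\in\mathbb R). \tag{4}
$$

Clean labels correspond to $N\equiv1$. Eq. (4) allows noise of the same order as the spread of the log-odds within a class.

Let $\psi$ be the conformal map of $\Omega$ onto the unit disc with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry it is real and increasing on $[0,1]$. Put
$$
a=\psi(1),\qquad \Phi(w)=w\,\frac{w-a}{1-aw}.
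$$
We call the zeros of $\Phi$ the *nodes*. The estimator has three steps.

*Step 1: local estimates.* Keep at most $\exp(\log^3d)$ observations, and let $n$ be the number kept. Let $I_+=\{i:v_i<0\}$, let $I_-$ be its complement, and set $\hat\pi_+=|I_+|/n$. Define

$$
\tilde M(z)=
\begin{cases}
\dfrac{1}{|I_+|\,N(z)}\displaystyle\sum_{i\in I_+}e^{zv_i}&\text{near }z=0,\\[3ex]
\dfrac{1}{|I_+|\,N(z-1)}\displaystyle\sum_{i\in I_-}e^{(z-1)v_i}&\text{near }z=1.
\end{cases} \tag{5}
$$

Near the nodes, let $\tilde F=(\log\tilde M)\circ\psi^{-1}$, with the logarithm real on the real axis.

*Step 2: continuation.* Set
$$
J=\left\lfloor\frac{\log n}{\log d+\sqrt{\log d}}\right\rfloor .
$$
For a function $F$ analytic near the nodes, define

$$
(\mathcal IF)(w)=\sum_{\text{nodes }\zeta_0}\operatorname*{Res}_{\zeta=\zeta_0}\left[\Big(\frac{\Phi(w)}{\Phi(\zeta)}\Big)^{J}\frac{F(\zeta)}{w-\zeta}\right]. \tag{6}
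$$

Put $\hat\Lambda=(\mathcal I\tilde F)\circ\psi$. Eq. (6) involves only derivatives of order less than $J$. Hence $\hat\Lambda$ depends on the data only through the sizes and the first $J-1$ sample cumulants of the two groups.

*Step 3: output.* Return $\hat\beta=S(\hat\pi_+,\hat\Lambda)$, using a minimizer of $\hat\Lambda$ on $[0,1]$. If any step is undefined, return $0$.

The estimator uses $\Omega$, $d$ and $N$. It needs no description of the features or of their dependence.

**Theorem 3.2.** *Consider $(\Omega,B,d)$-regular problems whose Chernoff points tend to $s$, with noise of known law satisfying Eq. (4). Let $\gamma=-\log|\Phi(\psi(s))|$ and fix $\varepsilon>0$. Then $\hat\beta$ succeeds from ordinary data whenever*
$$
\log n\ge(1+\varepsilon)\frac{\log^2d}{\gamma}.
$$

App. C.4 gives the proof. Learning $J$ cumulants costs about $d^J$ labels, and the continuation then has error about $de^{-\gamma J}$. Making this error vanish gives the stated threshold.

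**Miscalibrated soft labels.** Scores often have to be calibrated with hard labels first. In our regime the two classes are perfectly separated in the sample. A logistic fit then has no maximum likelihood solution, and isotonic calibration leads to the estimate $0$. An affine distortion can nevertheless be removed.

**Theorem 3.3.** *Consider $(\Omega_b,B,d)$-regular naive Bayes problems of range $b$. Suppose that we observe $n$ independent pairs $(y_i,\tau\ell_i+\alpha)$, where $\tau\in[1/B,B]$ and $\alpha\in\mathbb R$ are unknown. There are a constant $C_0=C_0(b,B)$ and an estimator that succeeds whenever $\log n\ge C_0\log^2d$.*

App. C.5 gives the proof. We do not determine the best $C_0$.

## 4 Estimation with positive-confidence data

Pconf data describe $M$ only near $0$, so we use a single node. In Step 1, take $I_+=\{1,\dots,n\}$ and use only the first line of Eq. (5). In Step 2, take $\Phi(w)=w$. Then $\mathcal I\tilde F$ is the Taylor polynomial of $\tilde F$ of degree $J-1$.

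If the class prior is known, set $\hat\pi_+=\pi_+$. Otherwise, following Eq. (2), set
$$
\hat\pi_+=\frac1{1+e^{\hat\Lambda(1)}}.
$$
In both cases, return $\hat\beta_{\rm Pconf}=S(\hat\pi_+,\hat\Lambda)$.

**Theorem 4.1.** *Consider $(\Omega,B,d)$-regular problems whose Chernoff points tend to $s$, with noise of known law satisfying Eq. (4). Let*
$$
\gamma=\begin{cases}-\log\psi(s)&\text{if the prior is known},\\ -\log\psi(1)&\text{if the prior is unknown}.\end{cases}
$$
*Fix $\varepsilon>0$. If $\log n\ge(1+\varepsilon)\log^2d/\gamma$, then $\hat\beta_{\rm Pconf}$ succeeds from Pconf data, and $\hat\pi_+/\pi_+\to1$ in probability.*

App. C.4 gives the proof. On regular problems, confidences from one class therefore reveal both the size of the other class and its overlap with the first.

## 5 Limits of instance-free estimation

For the strip $\Omega_b$ we have
$$
\psi(z)=\tanh\frac{bz}4,\qquad \frac{\psi(z)-a}{1-a\psi(z)}=\tanh\frac{b(z-1)}4 .
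$$
At $s=1/2$, the constants in Theorems 3.2 and 4.1 become

$$
\gamma=\begin{cases}
2\log\coth(b/8)&\text{ordinary data},\\
\log\coth(b/8)&\text{Pconf data, prior known},\\
\log\coth(b/4)&\text{Pconf data, prior unknown}.
\end{cases} \tag{7}
$$

None of them can be improved.

**Theorem 5.1.** *Fix $b>0$, $\varepsilon\in(0,1)$, a sufficiently large $B\ge B_0(b)$, and one of the three settings of Eq. (7). There are two sequences of $(\Omega_b,B,d)$-regular naive Bayes problems of range $b$, with binary features, such that:*

1. *both Chernoff points tend to $1/2$, and in the first two settings both priors equal $1/2$;*
2. *for large $d$, the two Bayes errors differ by a factor of at least $d^{1/3}$;*
3. *if $\log n\le(1-\varepsilon)\log^2d/\gamma$, the total variation distance between the two laws of $n$ clean observations tends to $0$.*

*At such sample sizes, every instance-free estimator misses $\beta$ by a factor greater than $d^{1/7}$, with probability at least $1/2-o(1)$, on one of the two problems.*

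App. C.6 gives the proof. Combining the bounds gives our main conclusion.

**Corollary 5.2.** *Fix $b>0$, $B\ge B_0(b)$, and a sufficiently large constant factor. Over $(\Omega_b,B,d)$-regular naive Bayes problems of range $b$, the worst-case number of clean soft labels needed for instance-free estimation of $\beta$ within that factor, with probability $2/3$, is*
$$
\exp\Big((1+o(1))\frac{\log^2d}{\gamma}\Big),
$$
*with $\gamma$ as in Eq. (7). In the known-prior Pconf setting, this statement is for problems whose Chernoff points tend to $1/2$.*

Equivalently, within this class, $n$ soft labels resolve Bayes errors down to
$$
\exp\Big(-\exp\big((1+o(1))\sqrt{\gamma\log n}\,\big)\Big).
$$
For balanced classes, Ishida et al. (2023) obtain the same additive bound from ordinary data and from Pconf data. Relative accuracy separates the two: at Chernoff point $1/2$, losing the negative data raises the sample size to the power $2+o(1)$.

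The lower bound is caused by the absence of instances. Every problem in Theorem 5.1 belongs to the following family.

**Proposition 5.3.** *Suppose that the $d$ features are binary and independent within each class, and that the odds of each feature being $1$ are $e^b$ times larger in the negative class, with $b$ known. From $n$ positive instances and their clean confidences, and without the prior, one can compute $\hat\beta$ with*
$$
\mathbb E\,|\log(\hat\beta/\beta)|\le e^bd/\sqrt n .
$$

## 6 Conclusions

On regular problems, soft labels determine Bayes errors far below the reciprocal of the sample size, even when they come from one class and the prior is unknown. For naive Bayes problems of bounded range, we found the instance-free sample complexity up to a factor $1+o(1)$ in the exponent.

The results are asymptotic, and we report no experiments. They require access to the log-odds, which an average of a few dozen votes does not provide. Regularity must come from knowledge of the task, since the contamination described in Sec. 1 cannot be detected at these sample sizes. Our lower bound is for naive Bayes, so other regular families may admit better rates. The case of *uncertainty labels* $\min\{c,1-c\}$ remains open, because the two classes may then overlap in the observations.

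## Appendix A. Summary of the results

The table gives sample sizes for constant-factor accuracy on regular naive Bayes problems of range $b$ whose Chernoff points tend to $1/2$.

| Data and method | $\log n$ |
|---|---|
| Ordinary or Pconf data, averaging | at least $\kappa d$ |
| Ordinary data, best instance-free estimator | $(1+o(1))\log^2d\,/\,(2\log\coth(b/8))$ |
| Pconf data, prior known, best instance-free estimator | $(1+o(1))\log^2d\,/\log\coth(b/8)$ |
| Pconf data, prior unknown, best instance-free estimator | $(1+o(1))\log^2d\,/\log\coth(b/4)$ |
| Pconf data with instances, for the family in Proposition 5.3 | at most $2\log d+O(1)$ |

## Appendix B. Related work

**Bayes error estimation from soft labels** was extended after Ishida et al. (2023) to several classes and to the false positive rate (Jeong et al., 2023; 2024). Ushio et al. (2026a; 2026b) treated monotonically distorted labels, the balanced error rate and the AUC. The guarantees that we know in this line are additive, and they need no structure of the kind assumed here. Theisen et al. (2021) compute the Bayes error of a fitted normalizing flow, using its invariance under invertible maps. Their method requires instances.

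**Importance sampling** is the general form of the Pconf average in Eq. (1). Estimating the prior by averaging $1/c$ is the harmonic mean estimator of Newton and Raftery (1994). Chatterjee and Diaconis (2018) showed that, when the log-likelihood ratio is concentrated, importance sampling needs a sample size exponential in the Kullback–Leibler divergence. Truncated cumulant series are a classical substitute for exponential averages in free-energy calculations (Zwanzig, 1954; Jarzynski, 1997).

**Zero-free regions** were linked to phase transitions by Yang and Lee (1952). They also yield central limit theorems (Lebowitz et al., 2016), and Lemma 2.3 is a standard argument of this kind. The idea of truncating the logarithm of a partition function after a change of variable is taken from Barvinok (2016), where the coefficients are computed from a known model. Eq. (6) is Hermite interpolation by rational functions (Walsh, 1935). Demanet and Townsend (2019) study analytic extrapolation from perturbed values. Our contribution is the sampling analysis, its application to the Bayes error, and the lower bounds that match it.

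**Moment matching for sums of Bernoulli variables** underlies Theorem 5.1. That matching moments makes such sums close is due to Roos (2000) and Daskalakis and Papadimitriou (2015), and our chi-square estimate uses the Krawtchouk orthogonality behind Roos's expansion. Diakonikolas et al. (2016) obtain nearly indistinguishable sums from Chebyshev polynomials. Our construction allows contact at two points, one for each class. It pairs $P(t)$ with $P(-t)$ in the manner of Newman (1964).

## Appendix C. Proofs

### C.1 Proof of Proposition 2.2

*Naive Bayes.* Write $\ell=\log(\pi_-/\pi_+)+\sum_j\lambda_j$, where $\lambda_j$ is the log-likelihood ratio of feature $j$. Since $\mathbb E_+e^{\lambda_j}=1$ and $\lambda_j$ has range at most $b$, we have $|\lambda_j|\le b$. Hence $|\ell|\le bd+\log d$, which gives the growth bound.

For $z\in\Omega_b$, the values of $e^{z\lambda_j}$ lie in a sector of opening $b|\operatorname{Im}z|<\pi$. Their mean is therefore nonzero, and independence gives $M(z)\ne0$.

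Tilting by $e^{s\lambda_j}$ with $s\ge0$ multiplies the law of feature $j$ by a density that is at least $e^{-bs}$. As $\Lambda''(s)$ is the sum of the tilted variances,

$$
\Lambda''(s)\ge e^{-bs}\operatorname{Var}_+\ell. \tag{8}
$$

This gives (R2).

*Markov chains.* The growth bound follows from $|\ell|\le d\log(1/\delta)+\log d$. Up to the factor $(\pi_-/\pi_+)^z$, the number $M(z)$ is obtained by applying $d$ matrices to the all-ones vector. Each matrix $A^z$ has entries $p_+^{1-z}p_-^z$, where $p_\pm$ are transition probabilities. The last matrix has one row and uses the initial probabilities.

If $|z-s|<\eta$ with $s\in[0,1]$, then
$$
A^z_{lk}=A^s_{lk}(1+e_{lk}),\qquad A^s_{lk}\in[\delta,1],\qquad |e_{lk}|\le\eta':=\delta^{-\eta}-1.
$$
Choose $\theta\in(0,\pi/3]$ with $(1-\delta)\tan\theta<\theta$. Then choose $\eta$ so small that $2\eta'<1$ and $\arcsin(2\eta')\le\theta-(1-\delta)\tan\theta$.

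We claim that if the entries of $v$ are nonzero and lie in a sector of opening $2\theta$, the same is true of $A^zv$. Rotate so that $|\arg v_k|\le\theta$. The slope $\operatorname{Im}/\operatorname{Re}$ of $(A^sv)_l$ is a weighted average of the slopes of the $v_k$. For every $l$, the weight of $k$ is at least $\delta\operatorname{Re}v_k/\sum_j\operatorname{Re}v_j$. These slopes, and hence the arguments of the $(A^sv)_l$, lie in an interval of length $2(1-\delta)\tan\theta$.

Moreover,
$$
|(A^zv-A^sv)_l|\le\eta'\sum_kA^s_{lk}|v_k|\le2\eta'\operatorname{Re}(A^sv)_l .
$$
So each entry remains nonzero, and its argument moves by at most $\arcsin(2\eta')$. This proves the claim. By induction, $M$ has no zeros in the $\eta$-neighborhood of $[0,1]$.

*Gaussians.* After an affine change of variables, the coordinates are independent, with laws $\mathcal N(0,1)$ and $\mathcal N(m_j,1/q_j)$ in the two classes. Here $q_j\in[\delta,1/\delta]$ and $\sum_jm_j^2\le d/\delta$. Direct integration gives
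$$
M(z)=\Big(\frac{\pi_-}{\pi_+}\Big)^z\prod_j\frac{q_j^{z/2}}{\sqrt{1-z+zq_j}}\exp\Big(-\frac{z(1-z)q_jm_j^2}{2(1-z+zq_j)}\Big).
$$
On a small fixed neighborhood of $[0,1]$ we have $\operatorname{Re}(1-z+zq_j)\ge\delta/2$. There the integrals converge, $M\ne0$, and $\log|M|=O(d)$. ∎

### C.2 Proof of Lemma 2.3

By (R1), the real part of $\Lambda\circ\psi^{-1}$ is at most $Cd$ on each closed subdisc of the unit disc, and this function vanishes at $0$. The Borel–Carathéodory inequality and Cauchy's estimates give

$$
\sup_{z\in E}|\Lambda^{(j)}(z)|\le C_{E,j}\,d\qquad\text{for every compact }E\subset\Omega\text{ and }j\ge0. \tag{9}
$$

By Eq. (2) and (R3), $|\Lambda(1)|\le\log d$. Together with (R2), this gives $\Lambda'(0)\le-\kappa d$ and $\Lambda'(1)\ge\kappa d$. Since $\Lambda''\asymp d$ on $[0,1]$, it follows that $s_*\in[\kappa,1-\kappa]$ and $-\Lambda(s_*)\asymp d$.

Write $s=s_*$ and $\sigma^2=\Lambda''(s)\asymp d$. Let $\mathbb P_s$ be the positive-class law tilted by $e^{s\ell}$. By Eq. (1),

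$$
\beta=\pi_+e^{\Lambda(s)}\,\mathbb E_sh(\ell),\qquad h(t)=e^{-st}\min\{1,e^t\}. \tag{10}
$$

Note that $e^{-|t|}\le h(t)\le e^{-\kappa|t|}$.

Under $\mathbb P_s$, the characteristic function of $\ell$ is $\varphi(\omega)=M(s+i\omega)/M(s)$. As $\Lambda'(s)=0$, Eq. (9) gives $\log\varphi(\omega)=-\sigma^2\omega^2/2+O(d|\omega|^3)$ near $0$. For a small fixed $r>0$ we therefore have

$$
|\varphi(\omega)-e^{-\sigma^2\omega^2/2}|\le Cd|\omega|^3e^{-\sigma^2\omega^2/4}\qquad(|\omega|\le r). \tag{11}
$$

Esseen's smoothing inequality (Feller, 1971, Sec. XVI.3) bounds the Kolmogorov distance between this law and $\mathcal N(0,\sigma^2)$ by
$$
C\int_{-r}^r\frac{|\varphi(\omega)-e^{-\sigma^2\omega^2/2}|}{|\omega|}\,\mathrm d\omega+\frac C{r\sigma}\le\frac C\sigma .
$$
Thus every unit interval has probability at most $C/\sigma$, and a sufficiently long fixed interval centered at $0$ has probability at least $1/\sigma$. Hence $\mathbb E_sh(\ell)\asymp1/\sigma$, and Eq. (10) gives $\beta\asymp S(\pi_+,\Lambda)=e^{-\Theta(d)}$.

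For the last claim, $\int e^{-zt}\min\{1,e^t\}\,\mathrm dt=1/(z(1-z))$ when $0<\operatorname{Re}z<1$. Fourier inversion gives
$$
\mathbb E_sh(\ell)=\frac1{2\pi}\int_{\mathbb R}\frac{\varphi(\omega)}{(s+i\omega)(1-s-i\omega)}\,\mathrm d\omega .
$$
By Eq. (11), the range $|\omega|\le r$ contributes $(1+o(1))/(s(1-s)\sigma\sqrt{2\pi})$. The denominator has modulus at least $\omega^2$. In the non-lattice case, the remaining range therefore contributes $o(d^{-1/2})+O(1/d)$. ∎

### C.3 Proof of Proposition 3.1

Convexity and the estimates in App. C.2 give, for some $\kappa_1>0$,
$$
\Lambda'(0)\le\frac{\Lambda(s_*)}{s_*}\le\Lambda(s_*)-2\kappa_1d,\qquad
\Lambda'(1)\ge\frac{\Lambda(1)-\Lambda(s_*)}{1-s_*}\ge-\Lambda(s_*)+2\kappa_1d .
$$
These two derivatives are the means of $\ell$ in the two classes. By Eqs. (2) and (9), Chernoff's bound with a small fixed parameter shows that $\ell$ is within $\kappa_1d$ of its class mean, except with probability $e^{-\kappa_2d}$ for some $\kappa_2>0$.

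On this event a positive instance has $e^{\ell}\le e^{\Lambda(s_*)-\kappa_1d}$, and a negative instance satisfies the same bound for $e^{-\ell}$. Its summand in either average is then at most $e^{\Lambda(s_*)-\kappa_1d}$, which is at most $\beta e^{-\kappa_1d/2}$ for large $d$ by Lemma 2.3. Take $\kappa=\min\{\kappa_1,\kappa_2\}/2$ and apply a union bound. ∎

### C.4 Proofs of Theorems 3.2 and 4.1

**Lemma C.1.** *Consider regular problems, noise satisfying Eq. (4), and $\kappa\log^2d\le\log n\le\log^3d$. Fix $\eta>0$ and a compact $E\subset\Omega$. For either version of the estimator, with probability tending to one,*

$$
|\hat\Lambda(z)-\Lambda(z)|\le Cd\,\big(e^\eta|\Phi(\psi(z))|\big)^J+d^{-10}\qquad\text{for all }z\in E. \tag{12}
$$

*For the single-node version, regularity can be replaced by the assumption that $\Lambda$ is analytic on $\Omega$ and satisfies Eq. (9).*

*Proof.* **Class assignment.** For ordinary data and a small fixed $t>0$,
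$$
\mathbb P_+(v\ge0)\le e^{\Lambda(t)+Bdt^2}\le e^{-\kappa d},
$$
because $\Lambda'(0)\le-\kappa d$. The negative class is symmetric. Since $n=e^{o(d)}$, the sets $I_\pm$ equal the true classes with probability tending to one. We may therefore analyze the estimator computed with the true classes.

**Local error.** By Eq. (4), $|N|\le e^B$ on $|z|\le d^{-1/2}$, and $N(0)=1$. Schwarz's lemma gives $|N|\ge1/2$ on $|z|\le2r$, where $r=\kappa/\sqrt d$. On that disc,
$$
\frac{\mathbb E_+|e^{zv}|^2}{|\mathbb E_+e^{zv}|^2}=e^{\Lambda(2\operatorname{Re}z)-2\operatorname{Re}\Lambda(z)}\,\frac{N(2\operatorname{Re}z)}{|N(z)|^2}\le C .
$$
Indeed, the linear terms in the exponent cancel, and the rest is $O(d|z|^2)$. By Eq. (2), the same bound holds for $\mathbb E_-$.

For ordinary data, including the class indicator multiplies this ratio by $1/\pi_\pm\le d$. So each sum in Eq. (5), divided by its mean, equals $1+e(z)$, where $e$ is analytic and $\mathbb E|e(z)|^2\le Cd/n$ on the corresponding disc of radius $2r$.

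By Cauchy's formula, the supremum of $|e|$ on the disc of radius $r$ is at most twice its average on the circle of radius $2r$. By Markov's inequality, this supremum is at most $d/\sqrt n$ with probability tending to one. For ordinary data, the value at $z=0$ also gives $\hat\pi_+/\pi_+=1+O(d/\sqrt n)$. Consequently,

$$
|\log\tilde M-\Lambda|\le Cd/\sqrt n \tag{13}
$$

on the disc of radius $r$ about $0$ and, for ordinary data, on the one about $1$.

**Propagation of the local error.** Put $F=\Lambda\circ\psi^{-1}$. Choose $R<1$ so that $|w|<R$ contains the nodes and $\psi(E)$, and so that $|\Phi|\ge e^{-\eta}$ on $|w|=R$. This is possible because $|\Phi|=1$ on the unit circle.

The function in Eq. (6) is $\Phi(w)^J$ times a sum of principal parts of order at most $J$ at the nodes. It is therefore analytic in the unit disc.

Compute the residues for $\tilde F-F$ on circles of radius $\kappa/\sqrt d$ about the nodes, small enough for Eq. (13) to apply. The zeros of $\Phi$ are simple, so $|\Phi|\ge(Cd)^{-1/2}$ on these circles. For $|w|=R$, and hence for $|w|\le R$ by the maximum principle,
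$$
|\mathcal I(\tilde F-F)(w)|\le\frac{(Cd)^{J/2+1}}{\sqrt n}\le Cd\,\big(Ce^{-\sqrt{\log d}}\big)^{J/2}\le d^{-10}.
$$
The second inequality uses the definition of $J$. The third holds for large $d$ because $J\ge\kappa\log d$.

**Truncation error.** The residue theorem gives
$$
F(w)-(\mathcal IF)(w)=\frac1{2\pi i}\oint_{|\zeta|=R}\Big(\frac{\Phi(w)}{\Phi(\zeta)}\Big)^J\frac{F(\zeta)}{\zeta-w}\,\mathrm d\zeta .
$$
For $w\in\psi(E)$, Eq. (9) bounds this by $Cd(e^\eta|\Phi(w)|)^J$. Adding the two errors proves Eq. (12). ∎

We now prove the two theorems. Their sample size condition gives $J\ge(1+\varepsilon/2)\log d/\gamma$ for large $d$. Take $\eta$ small, and work on the event of Lemma C.1.

On $[0,1]$, the function $|\Phi\circ\psi|$ is bounded away from $1$. So $\hat\Lambda-\Lambda=o(d)$ uniformly there. By (R2), any minimizer $\hat s$ of $\hat\Lambda$ satisfies $\hat s-s_*\to0$.

In all three settings $|\Phi(\psi(s))|\le e^{-\gamma}$. On a small fixed complex disc about $s$, Eq. (12) therefore gives
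$$
|\hat\Lambda-\Lambda|\le Cd\,e^{-(\gamma-2\eta)J}+d^{-10}=o(1).
$$
Both minimizers converge to the center of this disc. Hence $\hat\Lambda(\hat s)=\Lambda(s_*)+o(1)$. Cauchy's estimate, Eq. (9) and (R2) also give
$$
\hat\Lambda''(\hat s)=\Lambda''(\hat s)+o(1)=(1+o(1))\Lambda''(s_*).
$$

It remains to check that $\hat\pi_+/\pi_+\to1$. For ordinary data this was shown before Eq. (13), and for a known prior it is trivial. For an unknown prior, $\psi(1)=e^{-\gamma}$, so Eq. (12) gives $\hat\Lambda(1)=\Lambda(1)+o(1)$, and Eq. (2) applies.

Every factor in Eq. (3) is thus estimated with relative error $o(1)$. ∎

### C.5 Proof of Theorem 3.3

Subtract the first score from all the others, discard it, and condition on it. Since $|\ell|\le Cd$, we may now assume $|\alpha|\le Cd$.

The cumulant generating function of a score in the positive class is
$$
\Gamma(z)=\Lambda(\tau z)+\alpha z .
$$
It is analytic on the known strip $\Omega_{bB}$ and satisfies Eq. (9) there, uniformly in $\tau$. By Eq. (8) and (R2), $\Gamma''\ge\kappa d$ on $[0,B]$.

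The remaining statements hold with probability tending to one. Each class has at least $n/(2d)$ observations. Apply the single-node version of Lemma C.1 to the positive scores, on a compact neighborhood of $[0,B]$ in $\Omega_{bB}$. If $C_0$ is large, it yields an estimate $\hat\Gamma$ whose values and first two derivatives have error at most $d^{-5}$ on $[0,B]$.

The class frequencies estimate $\log\pi_\pm$ to the same accuracy. So does the sample mean $\hat\mu$ of the negative scores for its expectation, which is
$$
\tau\Lambda'(1)+\alpha=\Gamma'(1/\tau).
$$
Let $\hat t$ minimize $|\hat\Gamma'(t)-\hat\mu|$ on $[0,B]$. The lower bound on $\Gamma''$ gives $|\hat t-1/\tau|\le Cd^{-5}$.

Finally, Eq. (2) gives the identity
$$
\Lambda(s)=\Gamma(s/\tau)-s\,\Gamma(1/\tau)+s\log(\pi_-/\pi_+).
$$
Substitute $\hat\Gamma$, $\hat t$ and the class frequencies. This estimates $\Lambda$ and $\Lambda''$ with error $o(1)$ on $[0,1]$. As in App. C.4, inserting the result in Eq. (3) gives an estimator that succeeds. ∎

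### C.6 Proofs of Theorem 5.1 and Corollary 5.2

**Two blocks of features.** Choose an even integer
$$
J=(1-\varepsilon/2)\frac{\log d}{\gamma}+O(1).
$$
Let $J'=J$, $2$ or $0$ in the first, second or third setting of Eq. (7), respectively, and put $m=J+J'$. Let
$$
P(t)=(1+t)^J(e^{b/2}+t)^{J'} .
$$
Define polynomials $G_0$ and $G_1$ of degree $m$ by
$$
G_0(t^2)=P(t)^2+P(-t)^2,\qquad G_1(t^2)=G_0(t^2)+P(t)P(-t).
$$
All $m+1$ coefficients of $G_0$ are at least $1$, and

$$
G_1(u)-G_0(u)=(1-u)^J(e^b-u)^{J'}. \tag{14}
$$

For $\operatorname{Re}t>0$, the ratio $\rho=P(-t)/P(t)$ satisfies $|\rho|<1$. Therefore
$$
G_0(t^2)=P(t)^2(1+\rho^2)\ne0,\qquad G_1(t^2)=P(t)^2(1+\rho+\rho^2)\ne0 .
$$
Also $G_i(0)>0$, so all roots of both polynomials are negative real numbers. Hence $G_i(u)/G_i(1)$ is the probability generating function of a sum of $m$ independent nondegenerate Bernoulli variables. We call these variables a *block of type $i$*.

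**Two problems.** In the positive class of problem $i\in\{0,1\}$, the features consist of $K$ independent blocks of type $i$ and $h=d-Km$ further independent Bernoulli$(p)$ variables, where $p=1/(1+e^{b/2})$. We choose $K$ below, with $Km=o(d)$. In the negative class, the odds of every feature are multiplied by $e^b$.

Let $T$ be the sum of the features. Let $\alpha=\log\mathbb E_+e^{bT}$, computed in problem $0$. In each problem, define the prior by $\pi_-/\pi_+=e^{-\alpha}\mathbb E_+e^{bT}$. Then
$$
\ell=bT-\alpha
$$
in both problems, so the soft label is the same function of $T$. Problem $0$ has prior $1/2$.

Let $\Lambda_i$, $s_i$ and $\beta_i$ denote the function $\Lambda$, the Chernoff point and the Bayes error of problem $i$. Take $t=e^{bs/2}$ with $s\in[0,1]$. Since $G_0(1)=G_1(1)$,

$$
\Delta(s):=\Lambda_1(s)-\Lambda_0(s)=K\log\Big(1+\frac{\rho(s)}{1+\rho(s)^2}\Big),\qquad
\rho(s)=\tanh^J\!\Big(\frac{bs}4\Big)\tanh^{J'}\!\Big(\frac{b(1-s)}4\Big). \tag{15}
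$$

The last factor is omitted when $J'=0$. In particular, $K\rho(s)/3\le\Delta(s)\le K\rho(s)$.

We now choose $K$.

- If $J'>0$, take $K=\lfloor d^{1-\varepsilon/4}\rfloor$. Then $\Delta(1)=0$, so problem $1$ also has prior $1/2$.
- If $J'=0$, take the least $K$ with $\Delta(1)\ge\frac12\log d$. Since $\rho(1)=e^{-\gamma J}$, we have $K=d^{1-\varepsilon/2+o(1)}$. Problem $1$ then has $\pi_+\asymp d^{-1/2}$.

In both cases $Km=o(d)$, (R3) holds, and $\operatorname{Var}_+\ell\ge b^2p(1-p)d/2$ for large $d$. By Proposition 2.2, both problems are regular for $B\ge B_0(b)$.

The blocks and the prior contribute $o(d)$ to $\Lambda_i$. Uniformly on $[0,1]$,
$$
\frac{\Lambda_i(s)}d\to\log\frac{\cosh(b(2s-1)/4)}{\cosh(b/4)} .
$$
Thus $s_0,s_1\to1/2$, which proves claim 1.

**The Bayes errors differ.** By Lemma 2.3, each Bayes error is within a constant factor of $\pi_+d^{-1/2}e^{\min\Lambda}$ for its own problem. Moreover,
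$$
\Delta(s_1)\le\min\Lambda_1-\min\Lambda_0\le\Delta(s_0).
$$

If $J'>0$, Eq. (15) gives $\rho(s_1)=e^{-(\gamma+o(1))J}$. Hence $\Delta(s_1)=d^{\varepsilon/4+o(1)}$, and $\beta_1/\beta_0$ exceeds every fixed power of $d$.

If $J'=0$, then $0\le\Delta(s_i)\le3\Delta(1)\rho(s_i)/\rho(1)\to0$, because the last ratio is at most $d^{-\kappa}$. The ratio of the priors gives $\beta_0/\beta_1\asymp\sqrt d$. This proves claim 2.

**The observations are close.** We use the following estimate.

**Lemma C.2.** *Let $A_0,A_1$ be polynomials of degree $m$ with nonnegative coefficients. Suppose that all $m+1$ coefficients of $A_0$ are at least $1$, and that $A_1-A_0=(u-1)^JR(u)$ with $J\ge1$. Let $\nu_i$ be the law with generating function $A_i(u)(1-q+qu)^h/A_i(1)$, where $q\in(0,1)$. Then*
$$
\chi^2(\nu_1\,\|\,\nu_0)\le\frac{\|R\|_1^2}{(q(1-q))^J\binom{h+J}{J}},
$$
*where $\|R\|_1$ is the sum of the absolute values of the coefficients of $R$.*

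*Proof.* Identify polynomials with their coefficient sequences, and write $\|f\|_w^2=\sum_kf_k^2/w_k$, with $0/0=0$. Put
$$
Q=(1-q+qu)^h,\qquad f=(u-1)^JQ,\qquad w=(1-q+qu)^JQ .
$$

Let $X_1,\dots,X_{h+J}$ be independent Bernoulli$(q)$ variables with sum $X$. Let $U$ be the average, over all $J$-element index sets $I$, of
$$
\prod_{j\in I}\frac{X_j-q}{q(1-q)} .
$$
Then $\mathbb Eu^X=w(u)$ and $\mathbb E[Uu^X]=f(u)$, so $f_k=w_k\,\mathbb E[U\mid X=k]$. The products for different sets $I$ are orthogonal. By Jensen's inequality,
$$
\|f\|_w^2\le\mathbb EU^2=(q(1-q))^{-J}\binom{h+J}J^{-1}.
$$

For $0\le j\le m-J$, the polynomial $u^j(1-q+qu)^J$ has degree at most $m$ and coefficients at most $1$. Hence $u^jw\le A_0Q$ coefficientwise. The triangle inequality gives
$$
\|Rf\|_{A_0Q}\le\sum_j|R_j|\,\|u^jf\|_{u^jw}=\|R\|_1\|f\|_w .
$$
Finally, $A_1(1)=A_0(1)\ge1$ and $\chi^2(\nu_1\|\nu_0)=\|Rf\|_{A_0Q}^2/A_0(1)$. ∎

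For the positive class, apply the lemma with $A_i=G_i$ and $q=p$. The negative class is observed only when $J'=J$. In that case, also apply it with $A_i(u)=G_i(e^bu)$ and $q=1-p$. In both applications, Eq. (14) gives the required factorization with $\|R\|_1\le C^J$. Since $h\ge d/2$, the chi-square divergence is at most $(CJ/d)^J$.

Let $H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$ be the Hellinger distance. It is a metric, satisfies $H^2\le\chi^2$, and does not increase under convolution with a common law. Replacing the $K$ blocks one at a time shows that the two laws of $T$ within each observed class satisfy
$$
H^2\le K^2(CJ/d)^J .
$$
For ordinary data the priors agree, so joint convexity of $H^2$ gives the same bound for the mixtures.

The squared total variation distance between the laws of $n$ observations is at most $nH^2$, and
$$
nK^2\Big(\frac{CJ}d\Big)^J\le\exp\Big(-\big(\tfrac\varepsilon2-o(1)\big)\frac{\log^2d}\gamma\Big)\to0 .
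$$
This proves claim 3. No number is within a factor $d^{1/7}$ of both Bayes errors, so the final assertion of Theorem 5.1 follows. ∎

**Proof of Corollary 5.2.** The lower bounds are Theorem 5.1. For the upper bounds, the estimators do not depend on $s$, and by Lemma 2.3 every sequence of regular problems has a subsequence whose Chernoff points converge in $(0,1)$. It therefore suffices to take the smallest $\gamma$ over the allowed limits $s$.

For ordinary data,
$$
\gamma=\log\coth\frac{bs}4+\log\coth\frac{b(1-s)}4 .
$$
This function is convex and symmetric about $1/2$, so its minimum is at $s=1/2$. For Pconf data with an unknown prior, $\gamma$ does not depend on $s$. For a known prior, $s=1/2$ by assumption. ∎

### C.7 Proof of Proposition 5.3

Here $\ell=b\sum_jx^{(j)}-\alpha$, where $x^{(j)}$ is feature $j$. One instance with its confidence reveals $\alpha$. By Eqs. (1) and (2),
$$
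\beta=\frac{\mathbb E_+\min\{1,e^\ell\}}{\mathbb E_+(1+e^\ell)} .
$$
With $\alpha$ fixed, both expectations are multilinear functions of the probabilities $p_j=\mathbb P_+(x^{(j)}=1)$. Changing one feature changes either integrand by a factor of at most $e^b$. So every partial derivative of the logarithm of either expectation is at most $e^b$ in absolute value on $[0,1]^d$.

Define $\hat\beta$ by substituting the empirical frequencies $\hat p_j$. Then
$$
\mathbb E\,|\log(\hat\beta/\beta)|\le2e^b\sum_{j=1}^d\mathbb E|\hat p_j-p_j|\le\frac{e^bd}{\sqrt n}.
$$
∎
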